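# Rare Resets in MCMC: Convergence and Concentration from One Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Borkar and Chaudhuri that the empirical measures of a finite irreducible Markov chain converge almost surely to the stationary distribution when only $o(n)$ of the first $n$ transitions are replaced by resets. The proof applies Markov's inequality to one explicit product of mean one. The same estimate gives their concentration bound, with the mixing time removed from the exponent.

**Keywords:** Markov Chain Monte Carlo · Rare resets · Time inhomogeneous Markov chain · Poisson equation · Concentration bounds

## 1 Introduction

We show that both theorems of Borkar and Chaudhuri [1] on Markov Chain Monte Carlo (MCMC) with resets follow from one short computation. Their main theorem says that resets at a set of times of density zero do not change the limiting empirical measure of a finite irreducible chain. Their second theorem bounds the error at a finite time.

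Section 2 states the results and supplies the linear algebra they need. Section 3 treats other resetting rules, and Section 4 concludes. The proofs are completed in the Appendix.

In [1] the two theorems have separate proofs. The first invokes the martingale law of large numbers and then identifies the limit points of the empirical measures. The second invokes Paulin's bounded differences inequality [9], which rests on Marton couplings and introduces a mixing time. Convergence of state frequencies is also known under the weaker hypothesis that the transition matrices approach an irreducible matrix in absolute Cesàro mean; see Liu and Yang [7] and Wang and Yang [11]. Another standard route solves the Poisson equation and applies a limit theorem or an exponential inequality to the resulting martingale, as in Glynn and Ormoneit [4] and the survey [6]. For homogeneous chains, short proofs of concentration based on Hoeffding's lemma appear in [5,8].

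Our argument combines this use of the Poisson equation with two other known ideas. The product of the ratios $u(X_{m+1})/(Pu)(X_m)$ is that of Donsker and Varadhan [3] (see also [2]), and products of mean one are a familiar tool in the line of work [7,11]. Taking factors linear in a parameter, and bounding their logarithms by a quadratic, is the device in Shafer and Vovk's proof of the bounded strong law [10, Ch. 3]. What we add is the observation that, with $u=1+th$, the product handles the random fluctuations and the resets in a single inequality.

This simplifies the earlier proofs in three ways.

- The only results quoted from probability are Markov's inequality and the first Borel–Cantelli lemma. No law of large numbers, martingale convergence theorem, coupling or Hoeffding lemma is used.
- There is no passage to subsequences and no use of the powers of the transition matrix. Periodic chains need no separate treatment.
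- One estimate, proved in a few lines, gives both theorems and the corollary of [1], each in a somewhat stronger form.

The price is a constant: the Azuma–Hoeffding inequality would give our Lemma 1 with exponent $2nt^2$ in place of $nt^2/2$. The smaller exponent already suffices to improve the bounds of [1].

## 2 Convergence and Concentration Results

Let $P=[[p(j|i)]]$ be an irreducible stochastic matrix on a finite set $S$, with stationary distribution $\pi$. We take $s=|S|\ge2$, since there is nothing to prove for one state. Let $\{X_n\}_{n\ge0}$ be a Markov chain on $S$, with any initial law, that moves from $X_m$ to $X_{m+1}$ according to an arbitrary stochastic matrix $Q_m=[[q_m(j|i)]]$. For $n\ge1$ put

$$
\nu_n(i)=\frac1n\sum_{m=1}^n I\{X_m=i\},\qquad
\eta(n)=\sum_{m=1}^n I\{q_m(\cdot|X_m)\ne p(\cdot|X_m)\}.
$$

The second assertion below is Theorem 1 of [1].

**Theorem 1.** *Almost surely on the event $\{\eta(n)=o(n)\}$, we have $\nu_n\to\pi$. In particular, $\nu_n\to\pi$ a.s. whenever*

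$$
\sum_{m=1}^n I\{Q_m\ne P\}=o(n). \tag{1}
$$

We write measures as row vectors and functions as column vectors, so that $\nu_ng=\frac1n\sum_{m=1}^n g(X_m)$. Let $\mathbf 1$ be the constant function $1$, let $e_j$ be the indicator of state $j$, and let $I_s$ be the identity matrix. Set

$$
D=I_s-P+\mathbf 1\pi,\qquad\text{so that}\qquad \pi D=\pi .
$$

This matrix is invertible, for the following classical reason. If $Dx=0$, then $\pi x=\pi Dx=0$, and so $x=Px$. The set of states where $x$ is maximal is then closed under $P$, and by irreducibility it is all of $S$. Thus $x$ is constant, and $\pi x=0$ gives $x=0$.

For any $g:S\to\mathbb R$, the function $x=D^{-1}g$ has $\pi x=\pi Dx=\pi g$. It therefore solves the Poisson equation

$$
x-Px=g-(\pi g)\mathbf 1. \tag{2}
$$

Let $\|\cdot\|$ denote the Euclidean norm and the associated operator norm, and put $C=\|D^{-1}\|$. The next two results need no assumption on the frequency of resets.

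**Theorem 2.** *For all $n\ge1$ and $\delta>0$,*

$$
\Pr\left(\|\nu_n-\pi\|\le\delta+C\sqrt s\,\frac{\eta(n)+1}{n}\right)\ \ge\ 1-2s\,e^{-\frac{\delta^2n}{2sC^2}}.
$$

The estimate behind these theorems also gives a bound for a single function.

**Corollary 1.** *For all $n\ge1$, $\delta>0$ and nonzero $g:S\to\mathbb R$,*

$$
\Pr\left(|\nu_ng-\pi g|\le\delta+\sqrt2\,C\|g\|\,\frac{\eta(n)+1}{n}\right)\ \ge\ 1-2e^{-\frac{\delta^2n}{4C^2\|g\|^2}}.
$$

Theorem 2 of [1] is our Theorem 2 with the exponent divided by

$$
\tau_{min}=\inf_{0\le\epsilon<1}\left(\frac{2-\epsilon}{1-\epsilon}\right)^2\tau(\epsilon).
$$

Here $\tau(\epsilon)$ is the least $\ell$ such that, for all $1\le m\le n-\ell$, the laws of $X_{m+\ell}$ started from any two states at time $m$ are at total variation distance less than $\epsilon$. Distinct point masses are at distance $1$, so $\tau(\epsilon)\ge1$ and $\tau_{min}\ge4$. Our Theorem 2 therefore implies theirs. Since $s\ge2$, our Corollary 1 also implies theirs, which has $\sqrt s$ in place of $\sqrt2$ and failure probability $2s\exp\big(-\delta^2n/(2sC^2\|g\|^2\tau_{min})\big)$.

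The gain can be more than a constant. For periodic $P$ and no resets we have $\tau_{min}\ge4n$, so the bound on the failure probability in [1] does not tend to zero. Ours decays exponentially in $n$.

## 3 Variants in the Resetting Rule

The resets may also depend on the past. Let $\{X_m\}$ be any $S$-valued process adapted to a filtration $\{\mathcal F_m\}$, and let $\mu_m$ be the conditional law of $X_{m+1}$ given $\mathcal F_m$. Put

$$
d_m=\frac12\sum_{j\in S}|\mu_m(j)-p(j|X_m)|.
$$

The first assertion of Theorem 1, Theorem 2 and Corollary 1 then hold with $\sum_{m=1}^n d_m$ in place of $\eta(n)$. To see this, write $\mu_mh$ for $(Q_mh)(X_m)$ in the proof of Lemma 1, condition on $\mathcal F_m$, and use $\mu_mh\le(Ph)(X_m)+d_m$ for $0\le h\le1$. Nothing else changes.

For example, suppose that at time $m$ we reset according to a stochastic matrix $R$ with probability $\epsilon_m\to0$, as in the randomized schemes of [1, Sect. 5.2]. Then $Q_m=(1-\epsilon_m)P+\epsilon_mR$, and (1) may fail. But $d_m\le\epsilon_m$, so $\nu_n\to\pi$ a.s.

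## 4 Conclusions

For a finite irreducible chain, consistency under rare resets and the finite time error bound come from the same elementary inequality. Both are uniform over the states to which the chain is reset. For that reason they cannot explain the speed-up that well chosen resets produce in the experiments of [1], and we make no claim about it.

## A Appendix

We first prove the one probabilistic estimate and then deduce the results of Section 2.

**Lemma 1.** *For all $h:S\to[0,1]$, $t>0$ and $n\ge1$,*

$$
\Pr\left(\nu_n(h-Ph)\ge t+\frac{\eta(n)+1}{n}\right)\le e^{-nt^2/2}. \tag{3}
$$

*Proof.* Consider

$$
W=\prod_{m=1}^n\frac{1+t\,h(X_{m+1})}{1+t\,(Q_mh)(X_m)}.
$$

Given $X_0,\dots,X_m$, the earlier factors are determined and the $m$-th has mean $1$. Hence $E[W]=1$. Since $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$,

$$
\begin{aligned}
\log W&\ge t\sum_{m=1}^n\big[h(X_{m+1})-(Q_mh)(X_m)\big]-\frac{nt^2}{2}\\
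&\ge t\big[n\,\nu_n(h-Ph)-1-\eta(n)\big]-\frac{nt^2}{2}.
\end{aligned}
$$

In the second line, replacing $h(X_{m+1})$ by $h(X_m)$ changes the whole sum by at most $1$. Replacing $Q_m$ by $P$ changes at most $\eta(n)$ terms, each by at most $1$. Thus $W\ge e^{nt^2/2}$ on the event in (3), and Markov's inequality gives the bound. □

**Proof of Theorem 1:**

Fix $g:S\to\mathbb R$. Shifting and rescaling the solution of (2), we obtain $h:S\to[0,1]$ and $c>0$ with $h-Ph=c\,(g-(\pi g)\mathbf 1)$. The right side of (3) is summable in $n$. By the Borel–Cantelli lemma, almost surely, for each rational $t>0$,

$$
c\,(\nu_ng-\pi g)<t+\frac{\eta(n)+1}{n}\qquad\text{for all large }n.
$$

Hence $\limsup_n\nu_ng\le\pi g$ a.s. on $\{\eta(n)=o(n)\}$. Taking $g=\pm e_j$ for $j\in S$ proves the first assertion. The second follows because $\eta(n)$ is at most the sum in (1). □

**Proof of Theorem 2:**

Let $z=\nu_n(I_s-P)=(\nu_n-\pi)D$. For $h=e_j$ and $h=\mathbf 1-e_j$, the quantity $\nu_n(h-Ph)$ equals $z(j)$ and $-z(j)$ respectively. Apply Lemma 1 to these $2s$ functions. With probability at least $1-2se^{-nt^2/2}$, every $|z(j)|$ is at most $t+(\eta(n)+1)/n$. On that event, since a matrix and its transpose have the same operator norm,

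$$
\|\nu_n-\pi\|=\|zD^{-1}\|\le C\sqrt s\left(t+\frac{\eta(n)+1}{n}\right).
$$

Take $t=\delta/(C\sqrt s)$. □

**Proof of Corollary 1:**

Let $x=D^{-1}g$ and $b=\sqrt2\,C\|g\|$. Then $\max x-\min x\le\sqrt2\,\|x\|\le b$, so $h=(x-(\min x)\mathbf 1)/b$ takes values in $[0,1]$. By (2), $\nu_n(h-Ph)=(\nu_ng-\pi g)/b$. Apply Lemma 1 to $h$ and $\mathbf 1-h$ with $t=\delta/b$. □
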